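\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}
\title{An elementary convergence proof for the sparse Kaczmarz method with surrogate hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear rates of Wang, Yin and Zhao for the residual-based surrogate hyperplane sparse Kaczmarz methods rest on an error bound taken from the dual theory of regularized basis pursuit. A short and self-contained proof of these rates, including the error bound, is given without duality. Its main step is to minimize a Rayleigh quotient over the vectors whose signs agree with those of the current error. The error bound obtained in this way is sharp, and the rates are strictly better than the original ones.
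\end{abstract}

\section{Introduction}
\quad Let $A\in\mathbb{R}^{m\times n}$, let $b\neq0$ belong to the range $\mathcal{R}(A)$, and let $\lambda>0$. The regularized basis pursuit problem
\begin{equation}\label{eq:P}
\min_{x\in\mathbb{R}^n} f(x):=\lambda\|x\|_1+\frac12\|x\|_2^2\quad\text{s.t.}\quad Ax=b
\end{equation}
has a unique solution $\hat x\neq0$, because $f$ is coercive and strictly convex.

The sparse Kaczmarz method for \eqref{eq:P} was introduced in \cite{LWSM,LSW}, and its randomized version was shown to converge linearly by Sch\"opfer and Lorenz \cite{SL}. Wang, Yin and Zhao \cite{WYZ} replaced the single equation used in each step by a residual-weighted combination of equations. Their main result \cite[Theorem 3.1]{WYZ} is an explicit linear rate for this method, and \cite[Theorem 3.2]{WYZ} is its counterpart when only the large residuals are used.

The difficulty in both theorems is a global bound for the Bregman distance by the squared residual, which is quoted in \cite{WYZ} from \cite{SL}. Its explicit constant goes back to the restricted strong convexity of the dual objective, established by Lai and Yin \cite[Section 4]{LY}. That argument describes the dual solutions as a polyhedron and projects the dual variable onto it. The optimality conditions of the projection are then combined with an eigenvalue estimate on a polyhedral cone and an inequality for the shrinkage function. Other derivations use calmness and linear regularity, or piecewise linear-quadratic functions and Hoffman's bound \cite[Section 3]{SLpre}. They give unspecified constants on bounded sets, and so do not yield the rates of \cite{WYZ}. Later analyses such as \cite{TL,LDY} quote an error bound or take one as a hypothesis.

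In this paper, the error bound is proved directly from two inequalities. The Bregman distance is at most a constant times $\|x-\hat x\|_2^2$, as is seen coordinate by coordinate. In turn, $\|x-\hat x\|_2$ is at most a constant times the residual, because no nonzero null vector of $A$ has signs that agree with those of $x-\hat x$. No conjugate function, dual solution, polyhedral projection or quoted lemma is needed. The contraction estimates of \cite[Theorems 3.1 and 3.2]{WYZ} follow under the same hypotheses and with better factors. The accompanying Euclidean estimate in each of these theorems contains a misprint that makes it false as printed, so the corrected forms are proved and counterexamples to the printed forms are given.

The individual devices are known. Sign patterns were used to bound scaled projections by Stewart \cite{St} and O'Leary \cite{OL}, and sign-compatible moves are standard in separable convex optimization \cite{HS}. The reduction of a quadratic form on an orthant to eigenvectors of principal submatrices underlies Kaplan's copositivity test \cite{Ka,HUS}, and a related reduction is made in the dual space in \cite{LY}. A Euclidean distance, namely that to the feasible set, already serves as an intermediate quantity in \cite{SLpre}. The contribution here is to apply the sign argument to the primal error $x-\hat x$, which makes the dual analysis unnecessary.

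Section \ref{sec:2} contains the error bound and the estimate for one step. The convergence theorems are deduced in Section \ref{sec:3}. Section \ref{sec:4} gives examples on the constants, and Section \ref{sec:5} concludes the paper.

\section{The error bound and the surrogate hyperplane step}\label{sec:2}
\quad In this section, the Bregman distance is written in coordinates and compared with the error and the residual. Its decrease in one step is then estimated.

Write $A_J$ for the submatrix of $A$ with column indices in $J$, and $\sigma_{\max}$ and $\sigma_{\min}$ for the largest and the smallest \emph{nonzero} singular value. As in \cite{SL,WYZ}, put
$$
\tilde\sigma_{\min}(A)=\min_{J:\,A_J\neq0}\sigma_{\min}(A_J),\qquad
|\hat x|_{\min}=\min_{j:\,\hat x_j\neq0}|\hat x_j|.
$$
The constant $\nu$ of \cite{WYZ} and the smaller constant $\gamma$ obtained here are
$$
\nu=\frac{1}{\tilde\sigma_{\min}^2(A)}\left(1+\frac{2\lambda}{|\hat x|_{\min}}\right),\qquad
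\gamma=\frac{1}{\tilde\sigma_{\min}^2(A)}\left(\frac12+\frac{2\lambda}{|\hat x|_{\min}}\right).
$$

The function $S_\lambda(t)=\operatorname{sign}(t)\max(|t|-\lambda,0)$ is applied to vectors entrywise. Let $x^*\in\mathbb{R}^n$, $x=S_\lambda(x^*)$ and $s=x^*-x$. Then $|s_j|\le\lambda$ and $s_jx_j=\lambda|x_j|$, so the Bregman distance takes the well-known form
\begin{equation}\label{eq:D}
\begin{gathered}
D_f^{x^*}(x,y):=f(y)-f(x)-\langle x^*,y-x\rangle=\sum_{j=1}^n d_j(y_j),\\
d_j(t)=\tfrac12(t-x_j)^2+\bigl(\lambda|t|-s_jt\bigr).
\end{gathered}
\end{equation}
Since $\lambda|t|-s_jt\ge0$,
\begin{equation}\label{eq:low}
D_f^{x^*}(x,y)\ge\tfrac12\|x-y\|_2^2 .
\end{equation}
Each $d_j$ is convex, zero at $x_j$ and positive elsewhere. Hence $d_j(t)$ strictly decreases as $t$ moves towards $x_j$.

\begin{lemma}\label{lem:1}
If $x=S_\lambda(x^*)$, then
$$
D_f^{x^*}(x,\hat x)\le\left(\frac12+\frac{2\lambda}{|\hat x|_{\min}}\right)\|x-\hat x\|_2^2 .
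$$
\end{lemma}

\begin{proof}
The term $\lambda|\hat x_j|-s_j\hat x_j$ vanishes if $\hat x_j=0$ or $x_j\hat x_j>0$. Otherwise $|x_j-\hat x_j|\ge|\hat x_j|\ge|\hat x|_{\min}$, and the term is at most $2\lambda|\hat x_j|\le2\lambda(x_j-\hat x_j)^2/|\hat x|_{\min}$. Summation in \eqref{eq:D} gives the claim.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:2}
If $x=S_\lambda(x^*)$ with $x^*\in\mathcal{R}(A^T)$, then
$$
\tilde\sigma_{\min}(A)\,\|x-\hat x\|_2\le\|Ax-b\|_2 .
$$
\end{lemma}

\begin{proof}
Assume that $h=x-\hat x\neq0$, and let $u$ minimize $\|Au\|_2$ over the unit vectors of the closed cone
$$
K=\{(t_1h_1,\dots,t_nh_n)^T\mid t_1,\dots,t_n\ge0\}.
$$
Since $h\in K$, one has $\|Ax-b\|_2=\|Ah\|_2\ge\|Au\|_2\|h\|_2$. It therefore suffices to show that $\|Au\|_2$ is a nonzero singular value of $A_J$, where $J=\{j\mid u_j\neq0\}$.

For small $\varepsilon>0$, replacing $\hat x$ by $\hat x+\varepsilon u$ moves each entry $\hat x_j$ with $j\in J$ towards $x_j$ and leaves the others fixed. By \eqref{eq:D},
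$$
f(\hat x+\varepsilon u)-f(\hat x)-\varepsilon\langle x^*,u\rangle
=\sum_{j\in J}\bigl(d_j(\hat x_j+\varepsilon u_j)-d_j(\hat x_j)\bigr)<0 .
$$
If $Au=0$, then $\langle x^*,u\rangle=0$ and $\hat x+\varepsilon u$ is feasible, contrary to the optimality of $\hat x$. Thus $Au\neq0$.

Small changes of the nonzero entries of $u$ keep it in $K$. So the subvector $u_J$ is an unconstrained local minimizer of $v\mapsto\|A_Jv\|_2^2/\|v\|_2^2$. The gradient vanishes there, which means that $A_J^TA_Ju_J=\|Au\|_2^2\,u_J$, as required.
\end{proof}

Together, the two lemmas give the error bound
\begin{equation}\label{eq:EB}
D_f^{x^*}(x,\hat x)\le\gamma\|Ax-b\|_2^2\qquad\text{for all } x^*\in\mathcal{R}(A^T),\ x=S_\lambda(x^*).
\end{equation}
This is the bound of \cite{SL}, stated as Lemma 2.2 in \cite{WYZ}, with $\gamma$ in place of $\nu$.

The general scheme of \cite{WYZ} is recalled in Algorithm \ref{alg}.

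\begin{algorithm}[H]
\caption{Sparse Kaczmarz iteration with surrogate hyperplanes \cite{WYZ}}\label{alg}
\begin{algorithmic}[1]
\State Set $x_0=x_0^*=0$.
\For{$k=0,1,2,\ldots$}
\State Form $r_k=b-Ax_k$, and stop if $r_k=0$.
\State Choose $\eta_k\in\mathbb{R}^m$ with $A^T\eta_k\neq0$.
\State Set $\displaystyle x_{k+1}^*=x_k^*+\frac{\eta_k^Tr_k}{\|A^T\eta_k\|_2^2}A^T\eta_k$ and $x_{k+1}=S_\lambda(x_{k+1}^*)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Any $\eta_k$ with $\eta_k^Tr_k\neq0$ is admissible, since $\eta_k^Tr_k=\langle A^T\eta_k,\hat x-x_k\rangle$. Write $D_k=D_f^{x_k^*}(x_k,\hat x)$, so that $D_0=f(\hat x)$. Every $x_k^*$ lies in $\mathcal{R}(A^T)$, so \eqref{eq:EB} applies to all iterates. In particular, $r_k=0$ implies $D_k=0$ and $x_k=\hat x$. In that case the sequence is continued as a constant.

The following estimate is \cite[Lemma 2.3]{WYZ}. It is proved here by the usual three-point computation, as in \cite{TL}.

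\begin{lemma}\label{lem:3}
Each step of Algorithm \ref{alg} satisfies
$$
D_{k+1}\le D_k-\frac{(\eta_k^Tr_k)^2}{2\|A^T\eta_k\|_2^2}.
$$
\end{lemma}

\begin{proof}
For $w=x_{k+1}^*-x_k^*$, one has $\langle w,\hat x-x_k\rangle=\|w\|_2^2=(\eta_k^Tr_k)^2/\|A^T\eta_k\|_2^2$. The definition in \eqref{eq:D} and the inequality \eqref{eq:low} give
\begin{align*}
D_{k+1}-D_k&=\langle w,x_{k+1}-\hat x\rangle-D_f^{x_k^*}(x_k,x_{k+1})\\
&\le-\|w\|_2^2+\langle w,x_{k+1}-x_k\rangle-\tfrac12\|x_{k+1}-x_k\|_2^2\le-\tfrac12\|w\|_2^2 .\qedhere
\end{align*}
\end{proof}

\section{The convergence of the residual-based methods}\label{sec:3}
\quad In this section, the estimates above are applied to the two choices of $\eta_k$ in \cite{WYZ}. The first is the full residual.

\begin{theorem}\label{thm:1}
Let $0\neq b\in\mathcal{R}(A)$, and put
$$
p=\frac{1}{2\gamma\sigma_{\max}^2(A)},\qquad q=\frac{1}{2\nu\sigma_{\max}^2(A)} .
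$$
Then $0<q<p<1$, and the iterates of Algorithm \ref{alg} with $\eta_k=r_k$ converge to $\hat x$. For all $k\ge0$,
$$
D_{k+1}\le(1-p)D_k
\quad\text{and}\quad
\|x_k-\hat x\|_2\le(1-p)^{k/2}\sqrt{2\lambda\|\hat x\|_1+\|\hat x\|_2^2}.
$$
In particular, both estimates hold with the constant $q$ of \cite{WYZ} in place of $p$.
\end{theorem}

\begin{proof}
The inequalities $0<q<p<1$ follow from $\nu>\gamma$ and $2\gamma\sigma_{\max}^2(A)\ge2\gamma\tilde\sigma_{\min}^2(A)>1$. If $r_k=0$, then $D_{k+1}=D_k=0$. Otherwise $\eta_k=r_k$ is admissible, and Lemma \ref{lem:3} and \eqref{eq:EB} yield
$$
D_k-D_{k+1}\ge\frac{\|r_k\|_2^4}{2\|A^Tr_k\|_2^2}\ge\frac{\|r_k\|_2^2}{2\sigma_{\max}^2(A)}\ge pD_k .
$$
By \eqref{eq:low}, $\|x_k-\hat x\|_2^2\le2D_k\le2(1-p)^kf(\hat x)$.
\end{proof}

In \cite[Theorem 3.1]{WYZ}, the term $\|\hat x\|_2^2$ under the root carries a factor $\frac12$, which is absent from \cite[Theorem 3.2]{WYZ}. With this factor the estimate can fail for small $k$; see Example \ref{ex:2}. It does follow from Theorem \ref{thm:1} for all $k\ge(\ln2)/(p-q)$, since then $(1-p)^k\le e^{-k(p-q)}(1-q)^k\le\frac12(1-q)^k$.

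The second choice keeps only the large entries of the residual. Its definition requires the rows $a_i^T$ of $A$ to be nonzero. For $\theta\in[0,1]$ and $r_k\neq0$, let
\begin{equation}\label{eq:partial}
\begin{gathered}
M_k=\max_{1\le i\le m}\frac{r_{k,i}^2}{\|a_i\|_2^2},\qquad
\epsilon_k=\frac{\theta M_k}{\|r_k\|_2^2}+\frac{1-\theta}{\|A\|_F^2},\\
\tau_k=\bigl\{i\mid r_{k,i}^2\ge\epsilon_k\|r_k\|_2^2\|a_i\|_2^2\bigr\},\qquad
\eta_k=\sum_{i\in\tau_k}r_{k,i}\,e_i,
\end{gathered}
\end{equation}
where $r_{k,i}$ is the $i$th entry of $r_k$ and $e_i$ is the $i$th coordinate vector. From $\|r_k\|_2^2\le M_k\|A\|_F^2$ it follows that
\begin{equation}\label{eq:eps}
\frac{1}{\|A\|_F^2}\le\epsilon_k\le\frac{M_k}{\|r_k\|_2^2}.
\end{equation}
Hence $\tau_k$ contains every index that attains $M_k$. Below, $A_{\tau_k}$ denotes the submatrix with \emph{row} indices in $\tau_k$.

\begin{theorem}\label{thm:2}
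Let $0\neq b\in\mathcal{R}(A)$, and let $\eta_k$ in Algorithm \ref{alg} be given by \eqref{eq:partial}. For each $k$ with $r_k\neq0$, put
$$
p_k=\frac{\epsilon_k\|A_{\tau_k}\|_F^2}{2\gamma\sigma_{\max}^2(A_{\tau_k})},\qquad
q_k=\frac{\epsilon_k\|A_{\tau_k}\|_F^2}{2\nu\sigma_{\max}^2(A_{\tau_k})}.
$$
Then $0<q_k<p_k\le1$, $D_{k+1}\le(1-p_k)D_k$, and
$$
\|x_{k+1}-\hat x\|_2\le\sqrt{2\lambda\|\hat x\|_1+\|\hat x\|_2^2}\ \prod_{j=0}^{k}(1-p_j)^{1/2}.
$$
In particular, both estimates hold with the constants $q_j$ of \cite{WYZ} in place of $p_j$.
\end{theorem}

\begin{proof}
By \eqref{eq:partial}, $\eta_k^Tr_k=\|\eta_k\|_2^2\ge\epsilon_k\|A_{\tau_k}\|_F^2\|r_k\|_2^2>0$, so $\eta_k$ is admissible. As $\eta_k$ is supported in $\tau_k$, one has $\|A^T\eta_k\|_2\le\sigma_{\max}(A_{\tau_k})\|\eta_k\|_2$. Lemma \ref{lem:3} and \eqref{eq:EB} now give
$$
D_k-D_{k+1}\ge\frac{\|\eta_k\|_2^2}{2\sigma_{\max}^2(A_{\tau_k})}\ge p_k\gamma\|r_k\|_2^2\ge p_kD_k .
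$$
Since $D_k>0$ and $D_{k+1}\ge0$, this also shows that $p_k\le1$. The remaining claims follow from \eqref{eq:low}, $D_0=f(\hat x)$ and $\gamma<\nu$.
\end{proof}

The convergence asserted in \cite[Theorem 3.2]{WYZ} is a consequence of the following uniform rate.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:2}, $D_{k+1}\le(1-\tilde p)D_k$ for all $k\ge0$, where $\tilde p=1/(2\gamma\|A\|_F^2)$. Hence $x_k$ converges linearly to $\hat x$.
\end{corollary}

\begin{proof}
If $r_k\neq0$, then \eqref{eq:eps} and $\|A_{\tau_k}\|_F\ge\sigma_{\max}(A_{\tau_k})$ give $p_k\ge\tilde p$. If $r_k=0$, then $D_{k+1}=D_k=0$. Convergence follows from \eqref{eq:low}.
\end{proof}

\section{Examples}\label{sec:4}
\quad In this section, four examples computed by hand show that \eqref{eq:EB} is sharp and explain where the statements above depart from those printed in \cite{WYZ}. None of them is used in the proofs.

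\begin{example}\label{ex:1}
Let $A=(1)$, $b>0$ and $x^*=-\lambda$. Then $\hat x=b$, $x=0$ and
$$
D_f^{x^*}(x,\hat x)=\tfrac12b^2+2\lambda b=\gamma\|Ax-b\|_2^2 .
$$
Thus equality can occur in \eqref{eq:EB} for all values of $\lambda$ and $|\hat x|_{\min}$.
\end{example}

\begin{example}\label{ex:2}
The printed estimate in \cite[Theorem 3.1]{WYZ} implies that $\|x_k-\hat x\|_2^2\le2\lambda\|\hat x\|_1+\frac12\|\hat x\|_2^2$. Let $A=\operatorname{diag}(1,\delta)$ and $b=(1,3\delta)^T$ with $\delta>0$, so that $\hat x=(1,3)^T$. As $\delta,\lambda\to0$, the right-hand side tends to $5$ and $x_1\to(1,0)^T$. The left-hand side equals $10$ for $k=0$ and tends to $9$ for $k=1$. The case $k=0$ also shows that no coefficient of $\|\hat x\|_2^2$ smaller than $1$ is possible in Theorem \ref{thm:1}.
\end{example}

\begin{example}\label{ex:3}
In \cite[Theorem 3.2]{WYZ}, the bound for $\|x_k-\hat x\|_2$ is printed with the product $\prod_{j=0}^k(1-q_j)^{k/2}$. Let $A=(2,\ 1)$, $b=2$ and $\lambda=1$. The vector $S_1(A^T)=(1,0)^T$ is feasible, so it equals $\hat x$ by Lemma \ref{lem:2}. Moreover $q_j=1/30$ for all $j$. The iterates are $x_k^*=y_kA^T$, with $y_1=2/5$ and $y_k=1-5^{1-k}$ for $k\ge2$. Hence $\|x_k-\hat x\|_2=2\cdot5^{1-k}$ for $k\ge2$, which exceeds the printed bound $\sqrt3\,(29/30)^{k(k+1)/2}$ for large $k$.
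\end{example}

\begin{example}\label{ex:4}
In place of $\tilde p$, \cite[Corollary 3.1]{WYZ} has the constant $\tilde q=1/(2\nu\sigma_{\max}^2(A)\kappa^2(A))$, where $\kappa(A)$ is the condition number. Let $A=I_3$, $b=(4,3,3)^T$ and $\theta=1$, so that $x_1^*=(4,0,0)^T$. As $\lambda\to0$, one finds $D_1/D_0\to9/17$, whereas $1-\tilde q\to1/2$. So Corollary \ref{cor} does not hold with $\tilde q$.
\end{example}

\section{Conclusion}\label{sec:5}
\quad The linear convergence of both residual-based surrogate hyperplane sparse Kaczmarz methods has been derived from a coordinatewise inequality, a Rayleigh quotient on a sign cone and the usual one-step estimate. The dual problem plays no role. The same argument replaces $\nu$ by the sharp constant $\gamma$, which multiplies the guaranteed relative decrease per step by $\nu/\gamma\in(1,2)$.

\end{document}
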